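# Uniqueness for Quasi-variational Inequalities from Persistence of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves showed that uniqueness of the solution carries over along a family QVI(t), $t\in[0,1]$, of finite-dimensional quasi-variational inequalities with bounded feasible sets, if LICQ holds and the generalized Jacobians of the KKT system are nonsingular at all solutions for all $t$. We replace nonsingularity by persistence, which means that small perturbations of the mapping and of the right-hand sides do not destroy solutions. Suppose that the solutions of the family form a bounded set, that Slater's condition holds on its closure, and that QVI(0) stays uniquely solvable under these perturbations. For data with locally Lipschitz derivatives, we prove that persistence on a sufficiently fine finite grid of parameters is necessary and sufficient for the same stable uniqueness on the grid. For continuous data this remains true if the perturbed solutions are isolated. The result contains Dreves' theorem and allows non-unique multipliers and singular Jacobians. For continuously differentiable data we also derive determinant conditions that concern only $t=1$, and we apply them to linear-quadratic generalized Nash equilibrium problems.

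**Keywords** Quasi-variational inequalities · Uniqueness · Continuation · Lower semicontinuity · Mapping degree

**Mathematics Subject Classification (2020)** 47J20 · 49J40 · 90C33 · 47H11

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a mapping, and let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values. The quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with

$$\langle F(x),y-x\rangle\ge 0\quad\forall y\in K(x).\tag{1}$$

Such problems originate in impulse control [2]. They include variational inequalities (VIs) and convex generalized Nash equilibrium problems (GNEPs), see [15].

Most uniqueness theorems for (1) require $F$ to be strongly monotone and $K$ to vary slowly [21, 22, 28], or they use an order structure [5]. Dreves [12] took another route. He embedded (1) as the member $t=1$ of a family QVI(t), $t\in[0,1]$, with mappings $F(x,t)$ and sets

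$$K(x,t)=\{y\in\mathbb R^n\mid g(y,x,t)\le 0\},\tag{2}$$

where $g$ has $m\ge1$ components. Throughout, $F$, $g$ and $\nabla_yg$ are continuous, and each $g_i(\cdot,x,t)$ is convex. We abbreviate

$$h(x,t):=g(x,x,t),\qquad a(x,t):=\nabla_yg(x,x,t)\in\mathbb R^{n\times m}.$$

The linear independence constraint qualification (LICQ) says that the columns of $a$ belonging to active constraints are linearly independent.

**Theorem 1** ([12, Theorem 2]) *Let $F,a,h$ have derivatives in $x$ that are continuous in $(x,t)$. Let the union of the feasible sets $\{x\mid h(x,t)\le0\}$ be bounded, and let LICQ hold at all feasible points. Suppose that, for every $t$ and at every KKT point, all elements of the generalized Jacobian of the Fischer–Burmeister reformulation of the KKT system are nonsingular. If QVI(0) has a unique solution, then so does every QVI(t).*

We have written out the joint continuity of the derivatives. Some joint regularity is implicit in the use of the implicit function theorem in [12]. Without it, $F(x,t)=x-2t\tanh(x/t)$, $F(x,0)=x$, on $K=[-3,3]$ would be a counterexample.

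Further nonsingularity conditions were studied in [13]. However, uniqueness can hold, and be stable, in problems where no such condition is satisfied.

*Example 1* For $\kappa\ge1$ let

$$F(x)=\|x\|^2x-\begin{pmatrix}1\\0\end{pmatrix},\qquad g(y,x)=\begin{pmatrix}y_1+\kappa x_2\\ y_1-\kappa x_2\end{pmatrix},\qquad x,y\in\mathbb R^2.$$

Since $y_2$ is free, a solution satisfies $F_2(x)=0$, and it follows that $x=0$ is the only one. The mapping is not strongly monotone, the feasible set is unbounded, and LICQ fails at the solution. If $F_2$ is replaced by $F_2-q_2$, the solution near the origin satisfies $(1+\kappa^2)x_2^3=q_2$. It is not Lipschitz in $q_2$, so no other description of $K$ can make the generalized Jacobians nonsingular. We will see that uniqueness survives all small perturbations of $F$ and $g$ by constants exactly when $\kappa\le\sqrt3$.

Our main result, Theorem 2, gives the exact condition under which this stable form of uniqueness is passed along the family. It weakens the hypotheses of Theorem 1 in four ways.

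- Nonsingularity is replaced by persistence of solutions under perturbations in a fixed small ball. For $C^{1,1}$ data, solutions are not assumed to be locally unique or even isolated. If the perturbed solutions are isolated, no derivatives in $x$ are needed.
- Persistence is required only for finitely many values of $t$.
- LICQ is replaced by Slater's condition on the closure of the solution set.
- Only the solutions have to be bounded, not the feasible points.

The starting problem must be uniquely solvable under the same perturbations. This is automatic in the setting of Theorem 1.

Let us describe the closest earlier work. Counting solutions by their indices is a classical way to prove uniqueness, see [14, 25]. It needs information on the sign of each index, which Theorem 2 does not assume. Dontchev and Rockafellar [11] showed that lower semicontinuity implies local uniqueness for affine VIs over polyhedra. Ma and Sun [19] derived local uniqueness from the stronger Aubin property for $C^2$-cone reducible sets, using degree theory and discrete open maps. Both results are local and concern a fixed convex set. In our setting persistence does not imply local uniqueness (Example 2), so the argument has to be global. Like [19], it relies on the theorem of Černavskiĭ and Väisälä [4, 27]. Discreteness and injectivity of open maps have been studied for smooth and for definable maps, see [6, 10] and the references there. Those results do not apply to the KKT map directly, since it is only piecewise smooth and may collapse whole sets of multipliers.

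We use Euclidean norms and put $N:=n+m$. For an index set $J$, the matrix $a_J$ consists of the columns of $a$ with index in $J$, and $J_x$ denotes the Jacobian with respect to $x$. A map is $C^{1,1}$ if it has a locally Lipschitz derivative. It is proper if preimages of compact sets are compact. For the Brouwer degree we refer to [9]. When a map on an open set has a compact fiber, its degree is taken on any small neighborhood of that fiber.

Section 2 proves the main theorem and discusses its hypotheses. Section 3 gives determinant conditions for the single problem QVI(1), and Section 4 applies them to GNEPs. Section 5 concludes.

## 2 Uniqueness by Continuation of Persistent Solutions

Let $\Sigma$ be the set of all $(x,t)$ such that $x$ solves QVI(t).

**Assumption 1**

(a) *$F$, $g$ and $\nabla_yg$ are continuous, and each $g_i(\cdot,x,t)$ is convex.*

(b) *$\Sigma$ is bounded.*

(c) *For each $(x,t)\in\operatorname{cl}\Sigma$ there is a Slater point, that is, a point $y$ with $g(y,x,t)<0$.*

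For $u=(q,p)\in\mathbb R^n\times\mathbb R^m$, let QVI$(t,u)$ be the problem with mapping $F(\cdot,t)-q$ and constraints $g(y,x,t)+p\le0$. Its KKT system is

$$F(x,t)+a(x,t)\lambda=q,\qquad 0\le\lambda\perp h(x,t)+p\le0.\tag{3}$$

By convexity, (3) implies that $x$ is a solution. Conversely, a solution $x$ has a multiplier $\lambda$ if $g(\cdot,x,t)+p$ has a Slater point. Perturbations may create solutions far away from $\Sigma$, so we first localize.

**Lemma 1** *Under Assumption 1 there are $\varepsilon_0>0$ and a bounded set $W\supseteq\Sigma$, open in $\mathbb R^n\times[0,1]$, such that*

(a) *$g(\cdot,x,t)+p$ has a Slater point whenever $(x,t)\in W$ and $\|p\|\le\varepsilon_0$;*

(b) *the solutions $(x,\lambda,t,u)$ of (3) with $(x,t)\in W$ and $\|u\|\le\varepsilon_0$ form a compact set.*

*Proof* The pairs $(x,t)$ that have a Slater point form an open set. It contains the closure of a bounded open neighborhood $W$ of $\operatorname{cl}\Sigma$. By a finite covering there are $\gamma,\rho>0$ such that each $(x,t)\in\operatorname{cl}W$ admits a point $\hat y$ with $\|\hat y-x\|\le\rho$ and $g_i(\hat y,x,t)\le-2\gamma$ for all $i$. If (3) holds with $\|u\|\le\gamma$, convexity gives

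$$-\gamma\sum_i\lambda_i\ge\langle\lambda,g(\hat y,x,t)+p\rangle\ge\langle\lambda,h+p\rangle+\langle a\lambda,\hat y-x\rangle\ge-\rho\|q-F(x,t)\|.$$

Hence the solutions of (3) with $(x,t)\in\operatorname{cl}W$ and $\|u\|\le\gamma$ form a compact set. Those with $(x,t)\notin W$ form a compact subset on which $u\neq0$. Choose $\varepsilon_0\le\gamma$ smaller than all values of $\|u\|$ on this subset. □

Fix $W$ and any $\varepsilon\in(0,\varepsilon_0]$. Let $B\subset\mathbb R^N$ be the open ball of radius $\varepsilon$ about $0$, and put

$$S(t,u):=\{x\mid (x,t)\in W,\ x\text{ solves QVI}(t,u)\},\qquad u\in B.$$

Note that $S(t,0)$ is the entire solution set of QVI(t).

**Definition 1** QVI(t) is *stably uniquely solvable* if $S(t,u)$ is a singleton for every $u\in B$. Its solutions *persist* if $S(t,\cdot)$ is lower semicontinuous on $B$. This means that for all $u\in B$ and $x\in S(t,u)$, every neighborhood of $x$ meets $S(t,u')$ for all $u'$ sufficiently close to $u$.

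We write (3) as an equation, following Kojima [17]. With $\mu^+:=\max(\mu,0)$ and $\mu^-:=\min(\mu,0)$, let

$$\Phi_t(x,\mu):=\begin{pmatrix}F(x,t)+a(x,t)\mu^+\\ \mu^--h(x,t)\end{pmatrix},\qquad Z_t:=\{(x,\mu)\mid (x,t)\in W,\ \Phi_t(x,\mu)\in B\}.$$

Then $\Phi_t(x,\mu)=u$ holds if and only if $\mu=\lambda+h(x,t)+p$ for a solution $(x,\lambda)$ of (3), in which case $\lambda=\mu^+$. Preimages under $\Phi_t$ are always taken in the open set $Z_t$. Thus $\Phi_t^{-1}(u)$ consists of one nonempty compact convex set over each $x\in S(t,u)$. Lemma 1 shows that

$$\{(z,t)\mid z\in Z_t,\ \Phi_t(z)\in C\}\ \text{ is compact for every compact } C\subset B.\tag{4}$$

In particular, there is a step size $\delta>0$ such that for all $s,t\in[0,1]$ with $|s-t|\le\delta$ and all $z=(x,\mu)\in Z_s$,

$$\|\Phi_s(z)\|\le\varepsilon/2\quad\Longrightarrow\quad (x,t)\in W\ \text{ and }\ \|\Phi_t(z)-\Phi_s(z)\|<\varepsilon/2.\tag{5}$$

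Without LICQ, the fibers of $\Phi_t$ need not be discrete even if the solution is unique. The next lemma, a variant of Minty's parametrization [20], removes the multipliers.

**Lemma 2** *There are a set $\Omega$, open in $\mathbb R^N\times[0,1]$, and a continuous proper map $R:\Omega\to B$ such that $(x,w,t)\mapsto(x,t,R(x,w,t))$ is a homeomorphism of $\Omega$ onto*

$$G:=\{(x,t,u)\mid u\in B,\ x\in S(t,u)\}.$$

*Proof* Consider the open set of all $(x,w,t)$, $w\in\mathbb R^m$, such that $(x,t)\in W$ and the system $a(x,t)^\top v>w$ is solvable. On this set, let $v(x,w,t)$ be the point of least norm in the polyhedron $\{v\mid a(x,t)^\top v\ge w\}$. It is characterized by the existence of $\lambda$ with

$$v=a\lambda,\qquad 0\le\lambda\perp a^\top v-w\ge0.\tag{6}$$

The function $v$ is continuous. Indeed, along a convergent sequence of arguments, each strictly feasible point of the limit polyhedron is eventually feasible. So the minimizers are bounded, and their cluster points are feasible with norm at most that of any strictly feasible point. Strictly feasible points are dense in the limit polyhedron, so each cluster point is its minimizer.

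Define

$$R(x,w,t):=\big(F+v,\ w-a^\top v-h\big),$$

and let $\Omega$ be the set where $R$ is defined and lies in $B$. If $R(x,w,t)=(q,p)\in B$, then (6) becomes (3). Hence $(x,t,u)\in G$, and

$$w=h+p+a^\top(q-F).\tag{7}$$

Conversely, let $(x,t,u)\in G$ and define $w$ by (7). Then $v:=q-F$ satisfies (6) with any multiplier $\lambda$. A Slater point $\hat y$ gives $h+p+a^\top(\hat y-x)<0$, that is, $a^\top(v+x-\hat y)>w$. Thus $(x,w,t)\in\Omega$ and $R(x,w,t)=u$, so (7) defines a continuous inverse. Properness follows from Lemma 1(b). □

We write $R_t:\Omega_t\to B$ for the map with $t$ fixed. Its fibers are homeomorphic to the sets $S(t,u)$, and it is open exactly when the solutions of QVI(t) persist.

On each orthant $\{\mu_J\ge0,\ \mu_i\le0\text{ for }i\notin J\}$, the map $\Phi_t$ coincides with a map $\Phi_t^J$ on $\mathbb R^N$ that is as smooth as $F,a,h$. For $C^1$ data we call $u\in B$ *regular* if, at each of its preimages, no $\mu_i$ vanishes and the Jacobian of $\Phi_t$ is nonsingular. By Sard's theorem, almost every $u$ is regular.

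The next lemma shows that persistence forces solutions to be isolated. We use Bates' refinement of Sard's theorem [1]: the critical values of a $C^{1,1}$ map $\mathbb R^N\to\mathbb R^{N-1}$ have measure zero.

**Lemma 3** *Let $F(\cdot,t)$, $a(\cdot,t)$, $h(\cdot,t)$ be $C^{1,1}$, and let the solutions of QVI(t) persist. Then $S(t,u)$ is finite for every $u\in B$.*

*Proof* We drop $t$ from the notation. Let $u_0$ be regular. By (4) and the inverse function theorem, all points in some neighborhood $U_0\subset B$ of $u_0$ have the same finite number $k\ge0$ of preimages under $\Phi$.

Suppose that some $S(u_1)$ has more than $k$ points. By persistence, so does $S(u)$ for every $u$ in a neighborhood $U_1\subset B$ of $u_1$. Let $e$ be the unit vector in the direction of $u_1-u_0$, and let $\pi$ be the orthogonal projection onto $e^\perp$. By the theorems of Bates and Sard, almost every $c\in e^\perp$ has the following properties for all $J$ and all $i\ne j$:

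- $c$ is a regular value of $\pi\Phi^J$;
- $c$ is a regular value of the restriction of $\pi\Phi^J$ to $\{\mu_i=0\}$;
- $c$ is not a value of $\pi\Phi^J$ on $\{\mu_i=\mu_j=0\}$.

Choose such a $c$ so that the line $\ell:=c+\mathbb Re$ meets both $U_0$ and $U_1$, and put $\Gamma:=\Phi^{-1}(\ell\cap B)$. Near a point where no $\mu_i$ vanishes, $\Gamma$ is a $C^1$ curve. At any other point exactly one $\mu_i$ vanishes. There the level curves of the two adjacent pieces cross $\{\mu_i=0\}$ transversally, and each contributes a half-arc to $\Gamma$. Hence $\Gamma$ is a one-dimensional topological manifold without boundary. By (4), $\psi:=\langle e,\Phi\rangle$ is a proper map from $\Gamma$ to the open interval $\mathcal I:=\{s\mid c+se\in B\}$.

Let $A\subset\Gamma$ be a compact arc or a component that is a circle. We claim that $\psi$ attains its maximum over $A$ at an endpoint of $A$, which in particular excludes circles. Suppose not. Let $(x^*,\mu^*)$ be a maximizer, and put $u^*:=\Phi(x^*,\mu^*)$. The convex set

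$$M:=\{(x^*,\mu)\mid\Phi(x^*,\mu)=u^*\}$$

lies in $\Gamma$, meets $A$, and contains no endpoint of $A$. Being connected, it lies in the interior of $A$ relative to $\Gamma$. By persistence there are points $(x_j,\mu_j)\in\Phi^{-1}(u^*+e/j)\subset\Gamma$ with $x_j\to x^*$. By (4), a subsequence converges to a point of $M$, and so it eventually lies in $A$. But $\psi$ exceeds its maximum over $A$ at these points. This proves the claim, and the same argument applies to the minimum.

Consequently, each component of $\Gamma$ is homeomorphic to $\mathbb R$, and $\psi$ is monotone on it. By properness, the limits of $\psi$ at the two ends of a component cannot lie in $\mathcal I$. So $\psi$ maps each component onto $\mathcal I$. Since $\ell$ meets $U_0$, there are at most $k$ components.

A monotone function takes only countably many values more than once. Therefore all but countably many points of $\ell\cap B$ have at most $k$ preimages. This contradicts the choice of $U_1$. □

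The last tool is the theorem of Černavskiĭ and Väisälä [4, 27], in the following standard form (see [23, Sect. I.4]): *if $U\subseteq\mathbb R^N$ is open and connected, and $f:U\to\mathbb R^N$ is continuous and open with discrete fibers, then the local degrees of $f$ at all points of $U$ are nonzero and have the same sign.*

**Theorem 2** *Suppose that Assumption 1 holds and that QVI(0) is stably uniquely solvable. Let $0\in T\subseteq[0,1]$, and suppose that every point of $T$ can be reached from $0$ by finitely many steps within $T$ of length at most $\delta$, with $\delta$ from (5). Then the following are equivalent.*

(a) *For every $t\in T$, QVI(t) is stably uniquely solvable.*

(b) *For every $t\in T$, the solutions of QVI(t) persist, and each $S(t,u)$, $u\in B$, consists of isolated points.*

*If $F(\cdot,t)$, $a(\cdot,t)$, $h(\cdot,t)$ are $C^{1,1}$ for $t\in T$, these statements are also equivalent to*

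(c) *For every $t\in T$, the solutions of QVI(t) persist.*

*If (a) holds and $T$ is dense in $[0,1]$, then $S(t,u)$ is nonempty and connected for all $t\in[0,1]$ and $u\in B$.*

In particular, to obtain uniqueness for QVI(1) one may take $T=\{0,1/r,2/r,\dots,1\}$ for any integer $r\ge1/\delta$.

*Proof* Under (a), the map $S(t,\cdot)$ is single-valued, and it is continuous by (4). This gives (b), and (b) trivially gives (c). For $C^{1,1}$ data, (c) implies (b) by Lemma 3.

We will use the following fact. If QVI(s) is stably uniquely solvable and $C\subset B$ is compact and connected, then

$$\Phi_s^{-1}(C)\text{ is connected.}\tag{8}$$

Indeed, this set is compact, and $\Phi_s$ maps it onto $C$ with convex fibers.

Now assume (b). Since $R$ is proper, homotopy invariance shows that $\deg(R_t,\Omega_t,u)$ does not depend on $(t,u)\in[0,1]\times B$. The map $R_0$ is a proper continuous bijection onto $B$, hence a homeomorphism. So this degree is $\pm1$.

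By induction on the number of steps, it suffices to treat $s,t\in T$ with $|s-t|\le\delta$, where QVI(s) is already known to be stably uniquely solvable. We first show that $\Omega_t$ is connected. The set

$$V:=\{z\in Z_s\mid\|\Phi_s(z)\|\le\varepsilon/2\}$$

is connected by (8), and $V\subseteq Z_t$ by (5). Applying (5) with $s$ and $t$ interchanged gives $\Phi_t^{-1}(0)\subseteq V$. Compose $(x,\mu)\mapsto(x,t,\Phi_t(x,\mu))\in G$ with the inverse of the homeomorphism in Lemma 2. This maps $V$ onto a connected subset of $\Omega_t$ that contains $R_t^{-1}(0)$.

On the other hand, $R_t$ is open and proper. The image of any component of $\Omega_t$ is therefore open and closed in $B$, so it equals $B$. Thus every component meets $R_t^{-1}(0)$, and $\Omega_t$ is connected.

The fibers of $R_t$ are compact and discrete, hence finite. By the Černavskiĭ–Väisälä theorem, all local degrees of $R_t$ are nonzero integers of one sign. Over each fiber they add up to $\pm1$. So each fiber has exactly one point, which proves (a).

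For the last statement we argue as for weakly univalent maps [16]. Fix $t$ and $u$, and take $t_j\in T$ with $t_j\to t$. By (4), $S(t,u)$ is nonempty and compact. Suppose that it splits into two nonempty compact sets with disjoint open neighborhoods $D_1,D_2$. Choose $z_i\in\Phi_t^{-1}(u)$ with $x$-part in $D_i$, $i=1,2$. For large $j$ we have $z_1,z_2\in Z_{t_j}$, and the segment $C_j$ from $\Phi_{t_j}(z_1)$ to $\Phi_{t_j}(z_2)$ shrinks to $u$. By (8), $\Phi_{t_j}^{-1}(C_j)$ contains a point whose $x$-part lies outside $D_1\cup D_2$. By (4), a cluster point of these points yields an element of $S(t,u)$ outside $D_1\cup D_2$, a contradiction. □

The hypothesis on QVI(0) holds as soon as this problem is solvable and each $S(0,u)$ has at most one point. Indeed, $R_0$ is then open by invariance of domain, and being proper it is onto. For example, QVI(0) may be any solvable VI with a strictly monotone mapping.

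Let us verify that Theorem 2 contains Theorem 1. The hypotheses of Theorem 1 imply Assumption 1, since LICQ at a feasible point yields a Slater point. Put $L(x,\lambda,t):=F(x,t)+a(x,t)\lambda$. By the formulas in [12, Sect. 3], every generalized Jacobian at a solution of (3) has, up to nonzero row factors, the form

$$\begin{pmatrix}J_xL&a\\-\Theta J_xh&I-\Theta\end{pmatrix},\qquad \Theta=\operatorname{diag}(\theta),\quad\theta\in[0,1]^m,\quad(1-\theta_i)\lambda_i=\theta_i(h_i+p_i)=0.\tag{9}$$

Under the hypotheses of Theorem 1, all matrices (9) occur for $u=0$. To see this, first approach the KKT point with $x$ fixed and all active multipliers positive. This gives the matrix with $\theta_i=1$ for all active $i$, so the active rows of $J_xh$ are linearly independent. The active pairs $(\lambda_i,h_i)$ can therefore be moved independently. This produces all admissible $\theta\in\{0,1\}^m$, and convexity produces the rest.

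Hence all matrices (9) are nonsingular for $u=0$. By Lemma 1(b), they stay nonsingular for all $t$ and all $u\in B$ if $\varepsilon$ is small. Clarke's implicit function theorem [7] shows that each KKT point is isolated and continues locally as a unique continuous function of $u$. This gives (b) with $T=[0,1]$. Finally, QVI(0) has a single KKT point, so it is stably uniquely solvable for small $\varepsilon$ by Lemma 1(b).

The next example shows that the remaining hypotheses of Theorem 2 cannot simply be dropped.

*Example 2*

(a) *Uniqueness for the unperturbed QVI(0) is not enough.* Take $g\equiv-1$ and $F(x,t)=x^2-t$ on $\mathbb C=\mathbb R^2$. All solutions persist and QVI(0) has one solution, but QVI(1) has two. At $t=0$ we also see that persistence does not imply local uniqueness under perturbations.

(b) *Both kinds of perturbation are needed.* Let $n=m=1$. For $F=x^3-tx$ and $g\equiv-1$, the solutions do not depend on $p$. For $F\equiv-1$ and $g=y-x+x^3-tx$, they do not depend on $q$. In both cases QVI(0) is stably uniquely solvable, and QVI(1) has three solutions.

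(c) *For merely continuous data, (c) does not imply (a).* The plane has a continuous decomposition into pseudo-arcs [18]. Add $\{\infty\}$ to it. By Moore's theorem [3, Chap. 13], there is a homotopy $H_t$ of the 2-sphere such that $H_t$ is a homeomorphism for $t<1$ and the fibers of $H_1$ are the elements of the decomposition. After composing with rotations, every $H_t$ fixes $\infty$. Take $F(\cdot,t)=H_t|_{\mathbb R^2}$ and $g\equiv-1$. Assumption 1 holds, and all solutions persist because every $H_t$ is open. Yet QVI(1) has a continuum of solutions.

## 3 Determinant Conditions

For differentiable data we can dispense with persistence at intermediate parameters and work with determinants at $t=1$. We make the following assumption.

**Assumption 2** *Assumption 1 holds, QVI(0) is stably uniquely solvable, and $F,a,h$ are continuously differentiable in $x$ for $t=0$ and $t=1$.*

By (4), the number $\deg\Phi:=\deg(\Phi_t,Z_t,u)$ does not depend on $(t,u)$. A regular value of $\Phi_0$ has exactly one preimage, because its fiber is finite and convex. Hence $\deg\Phi=\pm1$.

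We now fix $t=1$ and omit it from the data. For $J\subseteq\{1,\dots,m\}$ let

$$\Delta_J(x,\lambda):=\det\begin{pmatrix}J_xL(x,\lambda)&a_J(x)\\-J_xh_J(x)&0\end{pmatrix},$$

with $\Delta_\emptyset:=\det J_xL$. On the orthant belonging to $J$, the Jacobian determinant of $\Phi^J$ is $\Delta_J(x,\mu^+)$. It vanishes if the columns of $a_J(x)$ are dependent.

Our first criterion allows determinants to vanish. Its proof adapts the idea behind the Jacobian condition of Titus and Young [26].

**Theorem 3** *Under Assumption 2, QVI(1) is stably uniquely solvable if and only if the following two conditions hold.*

(a) *There is $\sigma\in\{-1,1\}$ such that $\sigma\Delta_J(x,\lambda)\ge0$ whenever $u\in B$, $x\in S(1,u)$, $\lambda$ is a strictly complementary multiplier, and $J$ is the active set.*

(b) *No set $S(1,u)$, $u\in B$, has a connected subset with more than one point.*

*Proof* Let QVI(1) be stably uniquely solvable. Then (b) is clear. Suppose that $\Delta_J\ne0$ at a point as in (a). Then $\Phi$ maps a neighborhood of it, on which $\Delta_J$ keeps its sign, onto an open set. This set contains a regular value, which has only one preimage. So the sign of $\Delta_J$ equals $\deg\Phi$, and (a) follows.

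Conversely, assume (a) and (b). Since $\deg\Phi\ne0$, every $S(1,u)$ is nonempty. Suppose that $S(1,u_0)$ has more than one point. By (b), it splits into two nonempty compact sets with disjoint open neighborhoods $D_1,D_2$. By (4), there is an open ball $B'\subseteq B$ about $u_0$ such that $\Phi^{-1}(B')$ is the union of the open sets

$$Z^i:=\{(x,\mu)\in\Phi^{-1}(B')\mid x\in D_i\},\qquad i=1,2.$$

Each restriction $\Phi:Z^i\to B'$ is proper. Let $d_i$ be its degree. By (a), $\sigma d_i$ is the number of preimages in $Z^i$ of any regular value in $B'$.

Take $x\in S(1,u_0)\cap D_i$. By Carathéodory's theorem, it has a multiplier with support $J$ such that $a_J(x)$ has full column rank. Hence the open set

$$O:=\{(x',\mu)\in Z^i\mid\mu_J>0,\ \mu_j<0\text{ for }j\notin J,\ a_J(x')\text{ has full column rank}\}$$

is nonempty. Suppose that $\Delta_J$ vanishes on all of $O$. The constant rank theorem, applied near a point of maximal rank, gives an arc in $O$ on which $\Phi$ is constant. In $O$, the vector $\mu$ is determined by $x'$ and $\Phi(x',\mu)$. So $x'$ is not constant on this arc, contrary to (b).

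Thus $\Phi(O)$ has interior points and contains a regular value. It follows that $\sigma d_i\ge1$ for $i=1,2$, which contradicts $d_1+d_2=\pm1$. □

*Example 3* We return to Example 1 and set $g(y,x,t)=(y_1+t\kappa x_2,\ y_1-t\kappa x_2)^\top$. The origin is the only solution for every $t$, Slater points always exist, and QVI(0) is a strictly monotone VI. So Assumption 2 holds. We compute

$$\Delta_\emptyset=3\|x\|^4,\qquad\Delta_{\{1\}}=x_1^2-2\kappa x_1x_2+3x_2^2,\qquad\Delta_{\{2\}}=x_1^2+2\kappa x_1x_2+3x_2^2,\qquad\Delta_{\{1,2\}}=0.$$

A perturbed solution either solves $F(x)=q$, where $F$ is injective, or lies on one of the two lines $h_i(x)+p_i=0$. On each line, $F_2(x)=q_2$ is a cubic equation. Hence all solution sets are finite, and Theorem 3 gives stable unique solvability for $\kappa\le\sqrt3$.

For $\kappa>\sqrt3$, the form $\Delta_{\{1\}}$ takes both signs arbitrarily close to the origin. Every $x$ near the origin, together with $\lambda=(1,0)^\top$, is a strictly complementary KKT point for some small $u$. So condition (a) fails for every $\varepsilon$, and the threshold is exact.

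Our second criterion involves only the solutions of the unperturbed problem QVI(1). For such a solution $x$, let $\mathcal B(x)$ be the family of all sets $J$ of active indices such that $a_J(x)$ has full column rank and $J$ contains the support of some multiplier. It is nonempty by Carathéodory's theorem. The criterion is related to the strong coherent orientation condition for VIs [15, Sect. 5.4]. It involves all multipliers and needs no constant rank assumption.

**Theorem 4** *Let Assumption 2 hold. Suppose that there is $\sigma\in\{-1,1\}$ with $\sigma\Delta_J(x,\lambda)>0$ for all KKT points $(x,\lambda)$ of QVI(1) and all $J\in\mathcal B(x)$. Then QVI(1) has exactly one solution.*

*Proof* Fix a solution $\bar x$ with active set $I$ and a multiplier $\bar\lambda$. Put $H(\lambda):=J_xL(\bar x,\lambda)$ and

$$\bar\Phi(x,\mu):=\Phi(\bar x,\mu)+\begin{pmatrix}H(\bar\lambda)\\-J_xh(\bar x)\end{pmatrix}(x-\bar x).$$

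We claim that every zero of $(1-\tau)\Phi+\tau\bar\Phi$, $\tau\in[0,1]$, with $x$ sufficiently close to $\bar x$ has $x=\bar x$. Otherwise there are zeros $(\bar x+\xi_j,\mu_j)$ for parameters $\tau_j$, with $0\ne\xi_j\to0$. With $\lambda_j:=\mu_j^+$ and $\tilde\lambda_j:=(1-\tau_j)\lambda_j+\tau_j\bar\lambda$, Taylor expansion gives

$$F(\bar x)+a(\bar x)\lambda_j+H(\tilde\lambda_j)\xi_j=(1+\|\lambda_j\|)\,o(\|\xi_j\|),\qquad \mu_j^-=h(\bar x)+J_xh(\bar x)\xi_j+o(\|\xi_j\|).$$

By the second relation, $\lambda_j$ is eventually supported in $I$. Slater's condition gives $a(\bar x)\lambda\ne0$ for all nonzero $\lambda\ge0$ supported in $I$. So the first relation shows that $\lambda_j$ is bounded. Along a subsequence, $\lambda_j$ converges to a multiplier of $\bar x$, and so $\tilde\lambda_j$ converges to a multiplier $\tilde\lambda$.

By Carathéodory's theorem, along a further subsequence we have $a(\bar x)\lambda_j=a_J(\bar x)\eta_j$ with $\eta_j\ge0$. Here $J$ is a fixed subset of the support of $\lambda_j$, and $a_J(\bar x)$ has full column rank. Then $\eta_j\to\eta\ge0$ with $F(\bar x)+a_J(\bar x)\eta=0$, so $J\in\mathcal B(\bar x)$. The two relations now yield

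$$H(\tilde\lambda)\xi_j+a_J(\bar x)(\eta_j-\eta)=o(\|\xi_j\|),\qquad J_xh_J(\bar x)\xi_j=o(\|\xi_j\|).$$

This is impossible because $\Delta_J(\bar x,\tilde\lambda)\ne0$, and the claim follows.

Thus $\bar x$ is isolated. Moreover, $\Phi$ and $\bar\Phi$ have the same degree at $0$ on a small neighborhood $U$ of the compact set $M:=\{(\bar x,\mu)\mid\Phi(\bar x,\mu)=0\}$. We choose $U$ so that it meets only those orthants that meet $M$. These belong to the sets $J\subseteq I$ that contain the support of a multiplier.

On such an orthant, $\bar\Phi$ is affine with determinant $\Delta_J(\bar x,\bar\lambda)$. This determinant has sign $\sigma$ if $J\in\mathcal B(\bar x)$, and it is zero otherwise. Since $\mathcal B(\bar x)\ne\emptyset$, the image $\bar\Phi(U)$ contains regular values of $\bar\Phi$ arbitrarily close to $0$. Hence $\sigma\deg(\Phi,U,0)\ge1$.

The solution set is compact and discrete, so it is finite. The degrees of its points add up to $\deg\Phi=\pm1$. Therefore it has exactly one point. □

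Under LICQ, the determinant of (9) is affine in each $\theta_i$, and its values at the admissible vertices are the numbers $\Delta_J$, $J\in\mathcal B(x)$. The hypothesis of Theorem 4 then says that the generalized Jacobians at $t=1$ are nonsingular with a common orientation. So the nonsingularity required in Theorem 1 for $0<t<1$ serves only to fix this orientation.

## 4 Generalized Nash Equilibrium Problems

As in [12, Sect. 4], consider a game in which player $\nu$ solves

$$\min_{x^\nu}\ \tfrac12(x^\nu)^\top Q_{\nu\nu}x^\nu+\sum_{\omega\ne\nu}(x^\nu)^\top Q_{\nu\omega}x^\omega+d_\nu^\top x^\nu\quad\text{subject to}\quad\sum_\omega A_{\nu\omega}x^\omega\le b_\nu,$$

with $Q_{\nu\nu}$ symmetric and positive semidefinite. Assemble the blocks into $Q$, $A$, $d$ and $b$, and let $E$ be the block diagonal part of $A$. The equilibria are the solutions of the QVI with

$$F(x)=Qx+d,\qquad g(y,x)=Ey+(A-E)x-b.$$

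Corollary 1 of [12] assumes LICQ and two definiteness conditions, and it concerns only the modified games with $t<1$. We obtain an exact criterion for the game itself, of the type of Robinson's coherent orientation condition for affine VIs [24].

Let $X:=\{x\mid Ax\le b\}$. Let $\mathcal J$ be the family of nonempty sets $J$ such that the rows $E_J$ are linearly independent and $A_Jx=b_J$ for some $x\in X$.

**Corollary 1** *Let $X$ be bounded, let $Ax^0<b$ for some $x^0$, and let $g(\cdot,x)$ have a Slater point for each $x\in X$. Then the following are equivalent.*

(a) *For every $d$ and every right-hand side $b'$ in some neighborhood of $b$ that does not depend on $d$, the GNEP has exactly one equilibrium.*

(b) *$Q$ is nonsingular, and $\det(A_JQ^{-1}E_J^\top)>0$ for all $J\in\mathcal J$.*

*Proof* By compactness, for $b'$ near $b$ the hypotheses remain valid and the family $\mathcal J$ can only become smaller. For given $b'$ and $d$, keep the constraints fixed and put

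$$F(x,t):=Qx+td-(1-t)Qx^0.$$

Assumption 1 holds for this family. The determinants $\Delta_J$ are constants, and for nonsingular $Q$ they equal $\det Q\cdot\det(A_JQ^{-1}E_J^\top)$.

Assume (b). For small $u$, the point $x^q:=x^0+Q^{-1}q$ is strictly feasible and lies in $S(0,u)$. Any other $x\in S(0,u)$ has a multiplier with support $J\in\mathcal J$, and then

$$A_JQ^{-1}E_J^\top\lambda_J=A_J(x^q-x)<0,\qquad\lambda_J>0.$$

Since $\mathcal J$ contains all nonempty subsets of $J$, the matrix on the left is a P-matrix. A P-matrix cannot reverse the sign of a nonzero vector [8], so there is no such $x$. Thus Assumption 2 holds for small $\varepsilon$, and Theorem 4 with $\sigma=\operatorname{sign}\det Q$ gives (a).

Assume (a), and let $J\in\mathcal J\cup\{\emptyset\}$. Choose $x\in X$ with $A_Jx=b_J$. Obtain $b'$ by slightly increasing $b_i$ for $i\notin J$, and put $d:=-Qx-E_J^\top\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $x$ is an equilibrium with active set $J$ and a unique, strictly complementary multiplier.

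If $\Delta_J=0$, a nonzero kernel vector of the corresponding matrix has a nonzero $x$-part, because $E_J$ has full row rank. Moving along it produces a segment of equilibria, contrary to (a). Hence $\Delta_J\ne0$. In particular, the case $J=\emptyset$ shows that $Q$ is nonsingular.

By (a), $x$ is the only solution at $t=1$, and $x^0$ is the only solution at $t=0$. Computing the degree of $\Phi_t$ at both ends gives $\operatorname{sign}\Delta_J=\operatorname{sign}\det Q$, which is (b). □

A player may have linearly dependent active constraints here, since index sets with dependent rows $E_J$ impose no condition. On the other hand, suppose that two players share a constraint that depends on the variables of both and is active somewhere in $X$. Then $A_J$ has two equal rows for some $J\in\mathcal J$, and (b) fails.

## 5 Conclusion

We considered families of QVIs with bounded solution set and Slater's condition on its closure, starting from a stably uniquely solvable problem. For $C^{1,1}$ data, stable uniqueness is passed along a sufficiently fine parameter grid exactly when the solutions persist on that grid. For continuous data the same holds if the perturbed solutions are isolated. LICQ and the nonsingularity of generalized Jacobians are therefore not needed for continuation.

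For $C^1$ data we obtained an exact determinant criterion at $t=1$, and a sufficient condition that involves only the unperturbed solutions. The necessity statements concern uniqueness that is stable under perturbations. A single QVI may have a unique solution without this stability, as Example 1 shows for $\kappa>\sqrt3$.
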